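\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Perr}{P_{\mathrm{err}}(\mathrm{RM}(m,r))}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Order Thresholds for Single-Iteration RPA Decoding of Reed-Muller Codes over BMS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest order $r$ at which the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe recovers Reed-Muller codes of length $2^m$ over a fixed, non-degenerate binary memoryless symmetric (BMS) channel. Fathollahi, Rameshwar and Lalitha (2026) gave a sufficient condition in terms of the Bhattacharyya parameter. We enlarge their range for every such channel: the error probability vanishes up to $r=\log_2 m+1-\log_2\log_2(1/\eta)-O(\frac{\log m}{m})$, where $\eta=\E\tanh^2(L/2)$ and $L$ is the log-likelihood ratio (LLR). We then prove converses for the decoder with one iteration per call and symmetric tie-breaking. Over the binary symmetric channel our bound is its exact threshold, and just above the threshold it returns the received word almost unchanged. Over every other channel with finite LLRs, the bound is tight up to a channel-dependent additive constant. Over the erasure channel, with aggregation read as a majority vote, the same decoder gains an unbounded number of orders: its threshold is $\log_2 m+\log_2\log_2 m-2-\log_2\log_2(1/q)$, where $1-q$ is the erasure probability.
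\end{abstract}

\section{Introduction}
The codewords of a Reed-Muller (RM) code are the truth tables of the Boolean polynomials in $m$ variables of degree at most $r$ \cite{reed,muller}. Under optimal decoding, these codes achieve the capacity of the binary erasure channel (BEC) \cite{kud} and of every binary memoryless symmetric (BMS) channel \cite{reeves,abbesandon}. Much less is known about the limits of specific decoders.

The classical decoders include Reed's majority logic \cite{reed}, maximum-likelihood (ML) decoding of first-order codes by the Fast Hadamard Transform (FHT) \cite{fht}, and Dumer's recursive algorithms \cite{dumer1,dumer2}. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} decodes all directional derivatives of the received word and lets them vote on each coordinate. Its behaviour on structured error patterns is studied in \cite{coset,rathore}, and an approximate density evolution for a collapsed variant is developed in \cite{li}.

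Two works are closest to ours. Rameshwar and Lalitha \cite{rl} proved that, over the binary symmetric channel (BSC) with crossover probability $p$, the RPA error probability vanishes for $r\le\log_2(\bar cm)$ whenever $\bar c<1/\log_2\frac1{1-2p}$. Fathollahi, Rameshwar and Lalitha \cite{frl} treated any BMS channel with Bhattacharyya parameter $Z\in(0,1)$, and proved vanishing error probability for
\begin{equation}\label{eq:old}
r<\log_2m-\log_2\lambda,\qquad \lambda=-\ln(1-Z).
\end{equation}
Both proofs ask that every recursive call be correct after its first iteration. A vote can be correct even when most of the calls below it are wrong, so these proofs do not tell us where the decoder stops working.

We address this question here. Theorem~\ref{thm:ach} enlarges \eqref{eq:old} for every such channel and any number of iterations. The other results concern the decoder with one iteration per call and the symmetric tie-breaking of Section~\ref{sec:rpa}. Theorem~\ref{thm:bsc} is a matching converse for the BSC. Theorem~\ref{thm:bms} is a converse within an additive constant for all other channels with finite log-likelihood ratios (LLRs). Theorem~\ref{thm:bec} locates the threshold for the BEC, whose LLRs are not finite. It exceeds \eqref{eq:old} by $\log_2\log_2m-O(1)$.

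Theorem~\ref{thm:ach} uses the union bound of \cite{frl,rl}, but follows a moment of $\tanh(L/2)$ through the recursion, as in Dumer's analyses \cite{dumer1,dumer2}. Most of our work goes into the other three theorems. The converses for finite LLRs rest on the fact that every vote on a coordinate is computed from data containing that coordinate. Once the first-order calls lose the signal, this feedback decides the vote, and channel errors confirm themselves. The BEC has no errors to confirm, and there the votes amplify a very small fraction of informative first-order calls. We prove no converse for more than one iteration per call.

\section{Notation and Preliminaries}
\subsection{Notation}
We set $n=2^m$ and write a bit $b$ as the sign $(-1)^b$. A random word of signs is \emph{$\delta$-biased} if its entries are independent with mean $\delta$. We write $\langle x,y\rangle=\sum_zx(z)y(z)$ and $\sgn0=0$. The norm $\|\cdot\|$ is Euclidean for vectors, and $\|\cdot\|_a$ is the $L^a$ norm for random variables. The letters $c,C$ denote positive constants.

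\subsection{Reed-Muller Codes}
\begin{definition}
The code $\mathrm{RM}(m,r)$ consists of the words $((-1)^{f(z)}:z\in\F_2^m)$, where $f$ is a polynomial over $\F_2$ of degree at most $r$.
\end{definition}
We always take $1\le r\le m$. The code $\mathrm{RM}(d,1)$ consists of the $2^d$ characters of $\F_2^d$ and their negatives. For $v\ne0$, the \emph{projection} of a word $y$ along $v$ is the word $y_v([z])=y(z)y(z+v)$, indexed by the cosets $[z]=\{z,z+v\}$. We identify the quotient space linearly with $\F_2^{d-1}$. Projection maps $\mathrm{RM}(d,i)$ to $\mathrm{RM}(d-1,i-1)$.

\subsection{BMS Channels and RPA Decoding}\label{sec:rpa}
Let $L$ be the LLR of a BMS channel $W$ when the bit $0$ is sent, and put $t=\tanh(L/2)$ and $T=|t|$. Channel symmetry means that $\E[\sgn t\mid T]=T$ (see \cite[Ch.~4]{mct}), and it gives $Z=\E e^{-L/2}=\E\sqrt{1-T^2}$. Throughout, $W$ is fixed and \emph{non-degenerate}, meaning that $0<Z<1$.
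\begin{definition}
With $0\ln0=0$, we set
\[
\eta:=\E T^2\in(0,1),\qquad D:=\E\Big[\frac{T}{\E T}\ln\frac{T}{\E T}\Big].
\]
\end{definition}
We have $D\ge0$, with equality exactly when $T$ is constant, that is, when $W$ is equivalent to a BSC.

A call of the RPA decoder \cite[Alg.~3]{rpa}, in the form used in \cite{frl}, receives an order $i$ and an LLR vector $L$ on $\F_2^d$. If $i=1$, it returns an ML codeword. If $i\ge2$, it performs the following steps $N_{\max}$ times and returns the signs of the final vector.
\begin{enumerate}
\item \emph{Projection.} For each $v\ne0$, define $L^{(v)}$ by $\tanh(L^{(v)}([z])/2)=\tanh(L(z)/2)\tanh(L(z+v)/2)$.
\item \emph{Recursion.} Decode $L^{(v)}$ with order $i-1$, obtaining a word of signs $s_v$.
\item \emph{Aggregation.} Replace $L$ by $\widehat L(z)=\frac1{2^d-1}\sum_{v\ne0}s_v([z])L(z+v)$.
\end{enumerate}

A lower bound on the error probability needs a rule for ties, and we use one that favours no codeword. A first-order call chooses uniformly among the ML codewords. A higher-order call whose final value at $z$ is zero returns the sign of its input at $z$, or a fair coin if that is zero too. All these random choices are independent. On the BEC, the infinite LLRs are treated as having a common magnitude, so that aggregation is a majority vote over the unerased coordinates.

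With these rules, the law of the output commutes with affine changes of coordinates and with multiplication by codewords, by induction on the order (cf.\ \cite[Prop.~2]{rpa}). We therefore assume that the all-$(+1)$ word is sent, and write $\Perr$ for the probability that it is not returned. All coordinates behave alike, so we usually examine the coordinate $0$.

The calls made in first iterations form a tree. A node at depth $j$ has order $r-j$ and length $2^{m-j}$. Its input coordinates are independent, and each value $t(z)=\tanh(L(z)/2)$ is a product of $2^j$ independent copies of $t$. In particular, its input is again symmetric.

\begin{definition}
A call \emph{overturns} $z$ if its input satisfies $L(z)\ne0$ and its output at $z$ differs from $\sgn L(z)$.
\end{definition}
Suppose that $N_{\max}=1$ and $L(0)\ne0$. Put $g_x=-1$ if the child in direction $x$ overturns its coordinate $0$, and $g_x=1$ otherwise. The aggregation rule then reads
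\begin{equation}\label{eq:vote}
(2^d-1)\,\sgn(L(0))\,\widehat L(0)=\sum_{x\ne0}|L(x)|\,g_x .
\end{equation}

\section{Main Results}
All limits are taken as $m\to\infty$, and $r$ may depend on $m$. Let
\[
r^*:=\log_2m+1-\log_2\log_2(1/\eta).
\]
\begin{theorem}\label{thm:ach}
For every non-degenerate BMS channel and every $N_{\max}\ge1$,
\[
\Perr\le3n^r\exp\big(-2^{m-r-1}\eta^{2^{r-1}}\big).
\]
In particular, $\Perr\to0$ if $r\le r^*+\log_2\big(1-\frac{3\log_2m}{m}\big)$.
\end{theorem}

\begin{theorem}\label{thm:bsc}
Let $W=\mathrm{BSC}(p)$ with $0<p<1/2$, so that $\eta=(1-2p)^2$. Let $N_{\max}=1$, with ties broken as in Section~\ref{sec:rpa}. If $r\ge r^*$, then $\Perr\to1$. If also $r\le2m/3$, the expected fraction of coordinates at which the output differs from the received word tends to $0$.
\end{theorem}

\begin{theorem}\label{thm:bms}
Let $W$ be a non-degenerate BMS channel with almost surely finite LLR and $D>0$. Let $N_{\max}=1$, with ties broken as in Section~\ref{sec:rpa}, and fix $\varepsilon>0$. If
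\[
r\ge\log_2m+1-\log_2(D/\ln2)+\varepsilon,
\]
then the expected fraction of overturned coordinates tends to $0$, and $\Perr\to1$.
\end{theorem}

\begin{theorem}\label{thm:bec}
Let $W$ be the BEC with erasure probability $1-q\in(0,1)$. Let $N_{\max}=1$, with the conventions of Section~\ref{sec:rpa}, and put
\[
r^\circ:=\log_2m+\log_2\log_2m-2-\log_2\log_2(1/q).
\]
Fix $\varepsilon>0$. If $r\le r^\circ-\varepsilon$, then $\Perr\to0$. If $r\ge r^\circ+\varepsilon$, then $\liminf\Perr\ge1/2$.
\end{theorem}

\begin{remark}
Since $\sqrt{1-T^2}\ge1-T^2$, we have $\eta\ge1-Z$, with equality only for the BEC. Thus $r^*$ exceeds the bound in \eqref{eq:old} by
\[
\log_2(2\ln2)+\log_2\frac{\lambda}{\ln(1/\eta)}>0.47 .
\]
The first term could also be extracted from the proof in \cite{frl}. The second is unbounded over channels: on $\mathrm{BSC}(p)$ it is $\frac12\log_2(1/p)-O(1)$ as $p\to0$. For the BSC, $r^*$ has the constant found in \cite{rl}, which Theorem~\ref{thm:bsc} shows to be optimal for one iteration. For every other channel, Theorem~\ref{thm:ach} also improves on applying \cite{rl} to hard decisions, because $\eta>(\E T)^2$.
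\end{remark}

\begin{remark}
The converses are limits of the decoder and not of the code. Over the BSC, the algebraic decoder of \cite{ssv} handles all orders $r=o(\sqrt m)$ in polynomial time.
\end{remark}

\section{Helper Lemmas}
In this section $N_{\max}=1$. The first three subsections concern the BSC. There, all input LLRs at a node have the same magnitude, so the input can be regarded as a biased word and \eqref{eq:vote} is a majority of an odd number of votes. We let $\rho(d,i,\delta)$ be the probability that a call of order $i$ overturns the coordinate $0$ of a $\delta$-biased word on $\F_2^d$.

\subsection{Two Projections of a Biased Word}\label{sec:two}
Let $Y$ be $\delta$-biased on $\F_2^d$, where $0\le\delta<1$, and let $v,v'$ be distinct and nonzero. Use coordinates $(j,\alpha,\beta)\in\F_2^{d-2}\times\F_2\times\F_2$ in which $v=(0,1,0)$ and $v'=(0,0,1)$. The two projections are
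\[
X(j,\beta)=Y(j,0,\beta)Y(j,1,\beta),\qquad X'(j,\alpha)=Y(j,\alpha,0)Y(j,\alpha,1).
\]
Put $a_j=X(j,0)$, $b_j=X'(j,0)$ and $U_j=\prod_{\alpha,\beta}Y(j,\alpha,\beta)$. Then $X(j,1)=a_jU_j$ and $X'(j,1)=b_jU_j$, so $U$ is a projection of both $X$ and $X'$. The triples $(a_j,b_j,U_j)$ are independent, and computing their seven moments gives the law
\begin{equation}\label{eq:law}
\PP(a,b,u)=\tfrac18\big[1+\delta^4u+\delta^2(1+u)(a+b+ab)\big].
\end{equation}
Given $U_j=-1$, the pair $(a_j,b_j)$ is uniform. Given $U_j=1$, each of $a_j$, $b_j$ and $a_jb_j$ has mean $\kappa:=2\delta^2/(1+\delta^4)$.

\begin{lemma}\label{lem:corr}
For every real function $f$,
\[
\E f(X)f(X')\le\|\E[f(X)\mid U]\|_2^2+2\delta^2\|f(X)\|_2^2 .
\]
\end{lemma}
\begin{proof}
Given $U$, the signs $a_j$ and $b_j$ have the same law, and their correlation coefficient is $0$ or $\kappa/(1+\kappa)\le2\delta^2$. Expand $f$ in the orthonormal basis of products of the standardized signs. The constant term contributes $\E[f(X)\mid U]^2$ to $\E[f(X)f(X')\mid U]$. Every other squared coefficient is multiplied by at most $2\delta^2$. Now average over $U$.
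\end{proof}

\subsection{Second-Order Calls}
Let $N=2^d$, and let $s,s'$ be the first-order decodings of $X,X'$. There are $N$ codewords $\omega\in\mathrm{RM}(d-1,1)$. Each has a \emph{type} $\tau(\omega)=\omega(j,0)\omega(j,1)\in\{\pm1\}$, which does not depend on $j$. The next proof is Lindeberg's replacement argument applied to a smoothed maximum, as in \cite{chatterjee}.

\begin{lemma}\label{lem:gauss}
If $d\to\infty$ with $N\delta^4\le1$, then $\E\langle X,s\rangle\ge(1-o(1))\sqrt{N\ln N}$ and $\PP(\tau(s)=\tau(s'))\to1/2$.
\end{lemma}
\begin{proof}
Let $M_\pm$ be the maximum of $\langle X,\omega\rangle/\sqrt{N/2}$ over the codewords of type $\pm1$, and define $M'_\pm$ from $X'$ in the same way. With $\ell=\sqrt{2\ln N}$, put
\[
\Gamma=\big(\ell(M_+-M_-),\ \ell(M'_+-M'_-),\ M_+-\ell\big).
\]
The $N/4$ blocks $(X(j,0),X(j,1),X'(j,0),X'(j,1))$ are independent and bounded, with mean $\delta^2(1,1,1,1)$ and covariance $I+O(\delta^2)$.

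Suppose first that the blocks are replaced by Gaussian vectors with the same mean and covariance $I$. The normalized Fourier coefficients of $X$ and $X'$ are then independent standard Gaussians, except that the two trivial coefficients have mean $\delta^2\sqrt{N/2}\le1$. These two attain a maximum with probability $o(1)$. By the Gumbel limit for the maximum of $N/4$ absolute values of Gaussians, $\Gamma$ converges in law to $(\Lambda,\Lambda',0)$. Here $\Lambda,\Lambda'$ are independent, and each is a difference of two independent Gumbel variables, hence symmetric and without atoms.

To transfer this limit, replace each maximum $\max_kx_k$ by $A^{-1}\ln\sum_ke^{Ax_k}$ with $A=(\ln N)^2$. This changes $\Gamma$ by $O(\ell/\ln N)=o(1)$. Compose the smoothed vector with a fixed smooth test function of compact support. The partial derivatives of order $k\le3$ of the result, in the entries of $X$ and $X'$, are bounded by $(\ln N)^{O(1)}N^{-k/2}$. Exchange the blocks for Gaussian ones, one at a time, and expand to second order about their common mean. The expectation changes in total by at most $(\ln N)^{O(1)}(\delta^2+N^{-1/2})=o(1)$.

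Thus $\Gamma$ has the same limit in the original model. Its first two coordinates give the claim about types. Its third gives the other claim, since $\langle X,s\rangle\ge\sqrt{N/2}\,M_+\ge0$.
\end{proof}

\begin{lemma}\label{lem:base}
If $d\to\infty$ with $2^d\delta^4\le1$, then $\rho(d,2,\delta)\to0$.
\end{lemma}
\begin{proof}
Let $G=\sum_{v\ne0}g_v$, where $g_v=Y_v(0)s_v(0)$. By translation invariance $\E g_v=\frac2N\E\langle X,s\rangle$, so Lemma~\ref{lem:gauss} gives $\E G\ge(2-o(1))\sqrt{N\ln N}$. We shall show that
\begin{equation}\label{eq:pair}
\E g_vg_{v'}\le(4+o(1))\frac{\ln N}{N}\qquad(v\ne v').
\end{equation}
Then $\E G^2\le N+(4+o(1))N\ln N\le(1+o(1))(\E G)^2$, and Chebyshev's inequality gives $\PP(G\le0)\to0$, as required.

We first make the two projections conditionally independent. Set $\xi_j=0$ if $U_j=-1$. If $U_j=1$, let $\xi_j=\pm\sqrt\kappa$ with probabilities $(1\pm\sqrt\kappa)/2$, independently over $j$. Given $\cF=\sigma(U,\xi)$, draw all the $a_j$ and $b_j$ independently with means $\xi_j$. This reproduces \eqref{eq:law}, and $(X,s)$ and $(X',s')$ are i.i.d.\ given $\cF$. Put $h_j=\E[X(j,0)s(j,0)\mid\cF]$. By translation invariance,
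\begin{equation}\label{eq:h}
\E g_vg_{v'}=\frac4N\,\E\|h\|^2 .
\end{equation}
The translation $\beta\mapsto\beta+1$ replaces $a_j$ by $a_jU_j$, and so preserves the conditional law of $(X,s)$. Averaging over it gives $h_j=\E[a_jw_s(j)\mid\cF]$, where $w_\omega(j)=\omega(j,0)\ind[U_j=\tau(\omega)]$. Write $h=h'+h''$, with
\[
h'_j=\E[(a_j-\xi_j)w_s(j)\mid\cF],\qquad h''_j=\xi_j\,\E[w_s(j)\mid\cF].
\]

We bound $h'$ by the argument behind the level-1 inequality \cite[Ch.~5]{odonnell}. Condition on $\cF$, and let $\sigma_\pm^2=\sum_{j:U_j=\pm1}(h'_j)^2$ and $\pi_\pm=\PP(\tau(s)=\pm1\mid\cF)$. For each codeword $\omega$, let
\[
V_\omega=\sigma_{\tau(\omega)}^{-1}\sum_jh'_j(a_j-\xi_j)w_\omega(j),
\]
with $V_\omega=0$ if $\sigma_{\tau(\omega)}=0$. Hoeffding's inequality gives $\PP(V_\omega>x\mid\cF)\le e^{-x^2/2}$ for $x>0$. With $\ell=\sqrt{2\ln N}$, the positive part of $\max_\omega V_\omega-\ell$ therefore has conditional mean at most $\int_\ell^\infty Ne^{-x^2/2}dx\le1$. Hence
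\[
\|h'\|^2=\E[\sigma_{\tau(s)}V_s\mid\cF]\le\ell(\pi_+\sigma_++\pi_-\sigma_-)+\|h'\|.
\]
By Cauchy--Schwarz, $\|h'\|\le\ell(\pi_+^2+\pi_-^2)^{1/2}+1$. Since $\E(\pi_+^2+\pi_-^2)=\PP(\tau(s)=\tau(s'))\to1/2$, we obtain $\E\|h'\|^2\le(1+o(1))\ln N$.

For $h''$, conditional independence and the orthogonality of characters give
\[
\E\|h''\|^2\le\kappa\,\E\Big[\ind[\tau(s)=\tau(s')=1]\sum_js(j,0)s'(j,0)\Big]\le\frac{\kappa N}4\,\PP(s=s').
\]
When $\delta=0$, multiplying $X$ by any of the $N/2$ codewords of type $+1$ preserves its law given $X'$. In that case $\PP(s=s')\le2/N$. The likelihood ratio of the product law \eqref{eq:law} against the case $\delta=0$ has second moment $(1+6\delta^4+\delta^8)^{N/4}\le e^{7/4}$. So $\PP(s=s')=O(N^{-1/2})$ in general, by Cauchy--Schwarz. As $\kappa\le2N^{-1/2}$, we get $\E\|h''\|^2=O(1)$.

The triangle inequality now gives $\E\|h\|^2\le(1+o(1))\ln N$, and \eqref{eq:pair} follows from \eqref{eq:h}.
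\end{proof}

\subsection{A Recurrence for Higher-Order Calls}
For $i\ge3$, Markov's inequality applied to \eqref{eq:vote} gives
\begin{equation}\label{eq:markov}
\rho(d+1,i,\delta)\le2\rho(d,i-1,\delta^2).
\end{equation}
We cannot afford this factor of $2$ at every level, and we remove it using symmetry. Call a function of a word on $\F_2^d$ \emph{invariant} if it is unchanged by the action of $\mathrm{GL}_d(\F_2)$ on the coordinates. The descent through successive projections in Step~2 below is in the spirit of the trickling-down argument of \cite{oppenheim}.

\begin{lemma}\label{lem:contract}
There are absolute constants $d_0,C$ with the following property. Let $d\ge d_0$ and $N=2^d$. Let $X$ be $\theta$-biased on $\F_2^d$ with $0\le\theta\le1/100$, and let $U$ be a projection of $X$. If $F=F(X)\in[0,1]$ is invariant with mean $\rho$, then
\[
\|\E[F\mid U]\|_2^2\le\rho/6+C(\rho^{3/2}+1/N).
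\]
\end{lemma}
\begin{proof}
For $A\subseteq\F_2^d$, let $\chi_A=\prod_{z\in A}X(z)$, and let the \emph{rank} of $A$ be the codimension of $\{v:A+v=A\}$. There are $O(N^7)$ sets of rank at most $7$. Rank is subadditive under symmetric difference. A nonempty set $A$ of rank at most $14$ has at least $N/2^{14}$ elements, so
\begin{equation}\label{eq:orth}
0\le\E\chi_A\le2^{-N/2^{14}} .
\end{equation}
For large $d$, the Gram matrix of the $\chi_A$ of rank at most $7$ thus has all its eigenvalues in $[1/2,2]$.

Write $F=F_0+f$, where $F_0$ is the orthogonal projection of $F$ onto the span of the $\chi_A$ of rank at most $2$. Both parts are invariant, and $\|f\|_2^2\le\E F^2\le\rho$. Since $(x+y)^2\le\frac76x^2+7y^2$, it suffices to prove
\begin{equation}\label{eq:twoclaims}
\|F_0\|_2^2=O(\rho^{3/2}+1/N),\qquad\|\E[f\mid U]\|_2^2\le\tfrac17\|f\|_2^2 .
\end{equation}

\emph{Step 1: the first bound.} We have $\|F_0\|_2^2\le2\sum_A(\E F\chi_A)^2$, where the sum is over the sets of rank at most $2$. The summand is constant on each $\mathrm{GL}_d(\F_2)$-orbit. The two sets of rank $0$ contribute at most $2\rho^2$ to the sum.

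The sets of rank $1$ are the hyperplanes $\{z:u\cdot z=e\}$, and they form one orbit for each $e\in\F_2$. Let $\zeta$ be the sum of the points $z$ with $X(z)=-1$. On each orbit, $\chi_A=(-1)^{u\cdot\zeta}$ up to a sign that does not depend on $u$. The orbit average of $\chi_A$ is therefore at most $\ind[\zeta=0]+1/(N-1)$ in absolute value. Also $\PP(\zeta=0)=N^{-1}\sum_u\E(-1)^{u\cdot\zeta}\le1/N+\theta^{N/2}$. So each coefficient is $O(1/N)$, and these sets contribute $O(1/N)$.

The sets of rank $2$ are the flats of codimension $2$ and their complements. The indicator of such a set is a quadratic polynomial whose alternating form $u\wedge u'$ has rank $2$. Each such form corresponds to the plane spanned by $u,u'$, and arises from eight sets. There are thus at most eight orbits $\mathcal O$, each of size $\Theta(N^2)$. With $\Phi=\sum_{A\in\mathcal O}\chi_A$, H\"older's inequality gives
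\[
\sum_{A\in\mathcal O}(\E F\chi_A)^2=\frac{(\E F\Phi)^2}{|\mathcal O|}\le\frac{\rho^{3/2}\|\Phi\|_4^2}{|\mathcal O|}.
\]
By \eqref{eq:orth}, $\E\Phi^4$ is, up to $o(1)$, the number of quadruples from $\mathcal O$ with empty symmetric difference. The four forms of such a quadruple sum to zero. The pairs of planes that coincide, meet in a line, or meet trivially number $O(N^2)$, $O(N^3)$ and $O(N^4)$. Their forms sum to a form of rank $0$, $2$ and $4$, respectively. There are $1$, $\Theta(N^2)$ and $\Theta(N^4)$ forms of these ranks, and $\mathrm{GL}_d(\F_2)$ is transitive on each class. The number of quadruples is therefore $O(N^4+N^6/N^2+N^8/N^4)=O(N^4)$. So each orbit contributes $O(\rho^{3/2})$.

\emph{Step 2: the second bound.} Let $X^{(0)}=X$, and let $X^{(k+1)}$ be a projection of $X^{(k)}$, with $X^{(1)}=U$. The word $X^{(k)}$ has bias $\theta^{2^k}$. Define $f_k(X^{(k)})=\E[f\mid X^{(k)}]$ and $e_k=\|f_k\|_2^2$. Each $f_k$ is invariant, because an invertible linear map of a quotient lifts to one of $\F_2^d$. Put $K=d-7$.

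For $1\le k<K$ and $Y=X^{(k-1)}$, invariance gives $\E[f_{k-1}(Y)\mid Y_v]=f_k(Y_v)$ for every $v\ne0$. Hence $e_k$ is the inner product of $f_{k-1}(Y)$ with the average of $f_k(Y_v)$ over the $2^{d-k+1}-1$ directions $v$. Cauchy--Schwarz and Lemma~\ref{lem:corr} yield
\[
e_k^2\le e_{k-1}(e_{k+1}+\epsilon_ke_k),\qquad\epsilon_k=2^{-(d-k)}+2\theta^{2^k}.
\]
When $e_k>0$, this says that $e_{k+1}/e_k\ge e_k/e_{k-1}-\epsilon_k$. Note that $\sum_{k=1}^{K-1}\epsilon_k<0.01$. So if $e_1>e_0/7$, all these ratios exceed $0.13$, and
\begin{equation}\label{eq:slow}
e_K\ge(0.13)^d\,e_0>0 .
\end{equation}

On the other hand, $X^{(K)}$ has only $2^7$ coordinates, and its density with respect to the uniform law is bounded below by an absolute constant. Parseval's identity, applied to $f_K$ times this density, gives $e_K\le C\sum_A(\E f\chi_A)^2$. Here $A$ ranges over the preimages in $\F_2^d$ of the subsets of $\F_2^7$, which are boundedly many sets of rank at most $7$. The terms of rank at most $2$ vanish. A set of rank $k\in\{3,\dots,7\}$ has an orbit of size $\Omega(N^3)$, since there are that many subspaces of codimension $k$. The squared coefficients on this orbit are equal, and by the Gram bound they sum to at most $2e_0$. Thus $e_K=O(8^{-d})e_0$. This contradicts \eqref{eq:slow} for large $d$, and \eqref{eq:twoclaims} is proved.
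\end{proof}

\begin{lemma}\label{lem:rec}
Let $i\ge3$, $d\ge d_0$, $\delta\le1/10$ and $\rho=\rho(d,i-1,\delta^2)$. For an absolute constant $C_1$,
\[
\rho(d+1,i,\delta)\le\tfrac34\rho+C_1(\rho^{3/2}+2^{-d}).
\]
\end{lemma}
\begin{proof}
Let $F(x)$ be the probability, over the tie-breaking, that a call of order $i-1$ overturns the coordinate $0$ of the word $x$. This function is invariant and has mean $\rho$. The parent overturns $0$ only if the fraction of its children that do so exceeds $1/2$. Markov's inequality for the square of this fraction gives
\[
\rho(d+1,i,\delta)\le4\big(2^{-d}+\E F(X)F(X')\big),
\]
where $X,X'$ are two distinct projections of the parent's input. Apply Lemmas~\ref{lem:corr} and~\ref{lem:contract}, and use $4/6+8\delta^2\le3/4$.
\end{proof}

\subsection{Weighted Votes}
For a general channel the votes in \eqref{eq:vote} have unequal weights. Given a finite input $L$, write $w_x=|L(x)|/2$, $T_x=\tanh w_x$ and $R=\sum_{x\ne0}w_x$.

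\begin{lemma}\label{lem:dom}
If $T_0>R$, then a call of any order does not overturn $0$.
\end{lemma}
\begin{proof}
We use induction on the order. For order $1$, since $w_0>R$, a codeword that disagrees with $\sgn L(0)$ has negative correlation with $L$. Its negative is then more likely.

Let the order be at least $2$. If $R=0$, the tie rule applies. Otherwise, let $w_*=\max_{x\ne0}w_x\le R<1$, and let $R_x$ be the value of $R$ at the child in direction $x$. Each pair of distinct nonzero points is a coset for exactly one direction, and $\artanh(T_yT_{y'})\le T_y\artanh T_{y'}\le w_yw_{y'}$. Therefore
\[
\sum_{x\ne0}R_x\le\tfrac12(R^2-w_*^2)\le\tfrac12R^2(1-w_*^2).
\]
By induction, the child in direction $x$ can overturn $0$ only if $T_0T_x\le R_x$. Also $w_x\le T_x/(1-T_x^2)\le T_x/(1-w_*^2)$. The directions with $g_x=-1$ thus have total weight at most $R^2/(2T_0)<R/2$, and the sum in \eqref{eq:vote} is positive.
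\end{proof}

\begin{lemma}\label{lem:share}
Let $w_1,\dots,w_M$ be i.i.d., finite and nonnegative, with sum $R$ and $M\ge2$. Let $E_1,\dots,E_M$ be events with $\PP(E_x\mid w_x)\le b$, where $0<b\le1$. Then, with $0/0=0$,
\[
\E\sum_x\frac{w_x}R\ind[E_x]\le b\big(1+2\ln(1/b)\big).
\]
\end{lemma}
\begin{proof}
Let $\phi(u)=\E e^{-uw_1}$. We have $w_x/R=\int_0^\infty w_xe^{-uR}du$. Conditioning on $w_x$ gives
\[
\E\big[w_xe^{-uR}\ind[E_x]\big]\le-\phi'(u)\min\{b,\phi(u)^{M-1}\}.
\]
Substituting $y=\phi(u)$ bounds the expectation in the lemma by
\[
M\int_0^1\min\{b,y^{M-1}\}\,dy\le b+Mb\big(1-b^{1/(M-1)}\big)\le b+2b\ln(1/b).\qedhere
\]
\end{proof}

\subsection{Votes with Small Biases}
\begin{lemma}\label{lem:maj}
Let $\xi_1,\dots,\xi_M$ be independent signs with nonnegative means summing to $B$, where $M\ge1$. For absolute constants $0<c_0\le1\le C_0$,
\[
\frac{c_0B}{B+\sqrt M}\le\E\sgn\Big(\sum_x\xi_x\Big)\le\frac{C_0B}{\sqrt M}.
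\]
\end{lemma}
\begin{proof}
Force $\xi_x$ to be $+1$ with probability $\E\xi_x$, and let it be a fair sign otherwise. The number $J$ of forced signs satisfies $\E J=B$ and $\E J^2\le B+B^2$. Given $J=0$, the expected sign of the sum is $0$. Given $J=k\ge1$, it lies between $\frac12\PP(|\Sigma|\le k)$ and $\PP(|\Sigma|\le k)$, where $\Sigma$ is a sum of $M-k$ fair signs. By the usual binomial estimates it is thus $\Theta(k/(k+\sqrt M))$. The upper bound follows at once. For the lower bound, Cauchy--Schwarz gives $\E[J/(J+\sqrt M)]\ge B/(1+B+\sqrt M)$.
\end{proof}

\section{Proofs of Main Results}
\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Consider the following sums of input LLRs in the tree of first iterations. At a leaf, take the sum over $\{z:\omega(z)=-1\}$ for each codeword $\omega$ other than the all-$(+1)$ word. At any other node, take $\sum_{x\ne z}L(x)$ for each $z$. There are at most $3n^r$ such sums, and each has at least $2^{m-r}$ independent terms. Almost surely no term is $-\infty$.

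At depth $j\le r-1$ we have $\E t(z)^2=\eta^{2^j}$. Hence
\[
\E e^{-L(z)/2}=\E\sqrt{1-t(z)^2}\le\sqrt{1-\eta^{2^j}}\le\exp\big(-\eta^{2^{r-1}}/2\big).
\]
By Markov's inequality and a union bound, all the sums are positive except with the probability stated in the theorem.

Suppose that they are all positive. A call with a strictly positive input returns the all-$(+1)$ word, and its vector stays positive in every iteration, by induction on the order. Now every leaf is correct. If all children of a node are correct, its first aggregation is strictly positive, and so are the later ones. Hence the root is correct.

Finally, the stated range of $r$ gives $\eta^{2^{r-1}}\ge m^3/n$ and $2^r=O(m)$. The bound is then $\exp(O(m\log m)-\Omega(m^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
If $r>2m/3$, the rate tends to $1$, and the strong converse to the channel coding theorem applies. So let $r^*\le r\le2m/3$. A node of order $i$ has dimension $m-r+i\ge m/3$ and bias $\delta_i=(1-2p)^{2^{r-i}}$. Put $\rho_i=\rho(m-r+i,i,\delta_i)$. The condition $r\ge r^*$ says that $\delta_2^4=\eta^{2^{r-1}}\le2^{-m}$, so $\rho_2\to0$ by Lemma~\ref{lem:base}.

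Fix any $\gamma>0$ with $C_1\sqrt\gamma\le1/8$. For large $m$, we have $\rho_2\le\gamma$ and $C_12^{-m/3}\le\gamma/8$. Lemma~\ref{lem:rec} then gives $\rho_i\le\gamma$ as long as $\delta_i\le1/10$. The number of remaining levels is at most a constant $k(p)$, and \eqref{eq:markov} gives $\rho_r\le2^{k(p)}\gamma$. Since $\gamma$ can be arbitrarily small, $\rho_r\to0$.

The expected fraction of overturned coordinates equals $\rho_r$. With probability tending to $1$, correct decoding requires overturning at least $pn/2$ coordinates. Hence $\Perr\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bms}]
The vote \eqref{eq:vote} favours the directions that pair $0$ with a reliable coordinate. We show that, along such directions, the coordinate $0$ eventually satisfies the hypothesis of Lemma~\ref{lem:dom}.

\emph{Step 1: parameters.} We may assume that $\varepsilon\le1$. It suffices to prove the claims along a further subsequence of any given subsequence of $m$. Let $k$ be the least integer with $2^kD\ge2^\varepsilon\ln n$. Then $k\le r-1$ and $k=O(\log m)$. Pass to a subsequence on which $2^kD/\ln n$ converges, and decrease $k$ by $1$ if the limit exceeds $2$. The limit now lies in $(1,2]$.

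For $a\in(0,1]$, put $S=T^a$ and $\mu=\E S$. Let $Q$ be the law with density $S/\mu$, and put $\alpha=\E_Q\ln S\le0$ and $D_a=\alpha-\ln\mu$. Then $D_1=D$ and $dD_a/da=a\operatorname{Var}_Q(\ln T)$. Call $W$ \emph{flat} if $T$ is constant on $\{T>0\}$. If $W$ is flat, take $a=1$. Otherwise $D_a$ is continuous and strictly increasing, and we take $a$ slightly below $1$. We can then fix $\gamma,c>0$ such that, for large $m$,
\begin{equation}\label{eq:margin}
2^k(D_a-\gamma)\ge(1+c)\ln n,
\end{equation}
and, unless $W$ is flat,
\begin{equation}\label{eq:margin2}
2^{k-1}(D_a+\gamma)\le(1-c)\ln n .
\end{equation}

\emph{Step 2: light coordinates have little weight.} Consider a node at depth $j<k$, and put $K=2^j$. It has $M=2^{m-j}-1=n^{1-o(1)}$ nonzero coordinates $x$, and each $S_x=T_x^a$ is a product of $K$ independent copies of $S$. Let
\[
\lambda_j=\begin{cases}\mu^K/8,&K\le\sqrt m,\\ e^{K(\alpha-\gamma)},&K>\sqrt m.\end{cases}
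\]
Call $x\ne0$ \emph{light} if $S_x<\lambda_j$, and \emph{heavy} otherwise. We claim that
\begin{equation}\label{eq:light}
\PP\Big(\sum_{x\text{ light}}w_x>R/4\Big)\le e^{-\Omega(\sqrt m)} .
\end{equation}
The ratio $w_x/S_x$ is nondecreasing in $S_x$, so it is enough to prove this with the weights $S_x$ in place of $w_x$.

If $K\le\sqrt m$, the light sum is at most $M\mu^K/8$. By the Chernoff bound, the full sum is at least $M\mu^K/2$ except with probability $e^{-M\mu^K/8}$. If $K>\sqrt m$ and $W$ is flat, every light coordinate has weight zero.

In the remaining case, note that $\ln S$ has a finite moment generating function near $0$ under $Q$. So the Chernoff bound under $Q^{\otimes K}$ gives $\E[S_x\ind[S_x<\lambda_j]]\le\mu^Ke^{-\Omega(K)}$. The light sum thus exceeds $M\mu^K/16$ with probability $e^{-\Omega(K)}$. By the law of large numbers under $Q$, the variables $S_x\ind[S_x\le e^{K(\alpha+\gamma)}]$ have mean at least $\mu^K/2$. Their sum is below $M\mu^K/4$ with probability at most $\exp(-Me^{-K(D_a+\gamma)}/16)$, which is $\exp(-n^{\Omega(1)})$ by \eqref{eq:margin2}. This proves \eqref{eq:light}.

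\emph{Step 3: the recursion.} Put $\sigma_j=m^{-1}\prod_{i<j}\lambda_i$. At a node of depth $j\le k$, fix a finite value of $L(0)$ with $S_0\ge\sigma_j$, and draw the other coordinates from their usual law. Let $b_j$ be the supremum, over such values, of the probability that $0$ is overturned.

Suppose that $\sum_{x\ne0}S_x<S_0/2$. Since $a\le1$, we then have $\sum_{x\ne0}T_x<T_0/2$. As $\artanh u\le2u$ on $[0,1/2]$, this gives $R<T_0$. Also $\sigma_k\ge\exp(2^k(\alpha-\gamma)-O(\sqrt m))$. Lemma~\ref{lem:dom}, Markov's inequality and \eqref{eq:margin} therefore give
\[
b_k\le2n\mu^{2^k}/\sigma_k\le n^{-c+o(1)} .
\]

For $j<k$, let $E_x$ be the event that $x$ is heavy and $g_x=-1$. For heavy $x$, the coordinate $0$ of the child has $S$-value $S_0S_x\ge\sigma_{j+1}$. The other coordinates of that child are independent of $L(x)$. So $\PP(E_x\mid w_x)\le b_{j+1}$. If the node overturns $0$, then $R>0$ and the directions with $g_x=-1$ have weight at least $R/2$. Outside the event in \eqref{eq:light}, the heavy ones among them have weight at least $R/4$. Lemma~\ref{lem:share}, with $b=\max\{b_{j+1},1/n\}$, and Markov's inequality now give
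\[
b_j\le e^{-\Omega(\sqrt m)}+12m\,(b_{j+1}+1/n).
\]
Since $k=O(\log m)$, we get $b_0\le e^{O(\log^2m)-\Omega(\sqrt m)}\to0$.

The root overturns $0$ with probability at most $b_0+\PP(0<S<1/m)\to0$. As $L$ is finite and not identically zero, symmetry gives $\PP(L<0)>0$. So, with probability tending to $1$, correct decoding requires overturning a fixed positive fraction of the coordinates. Hence $\Perr\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bec}]
By \eqref{eq:vote} and induction, no call overturns an unerased coordinate. Condition on the coordinate $0$ being erased. It is then erased at every node. For a node $u$, let $b(u)$ be the mean of its output at $0$, given the erasure pattern.

At a leaf, $b(u)=1$ if $0$ is in the affine span of the unerased points, and $b(u)=0$ otherwise. At any other node, call the child in direction $x$ a \emph{voter} if the coordinate $x$ of $u$ is unerased. Let $M(u)$ be the number of voters, and let $B(u)$ be the sum of their values of $b$. Given the erasure pattern, the votes are independent. By induction and Lemma~\ref{lem:maj}, we have $b\ge0$ and
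\begin{equation}\label{eq:b}
\frac{c_0B(u)}{B(u)+\sqrt n}\le b(u)\le\frac{C_0B(u)}{\sqrt{\max\{1,M(u)\}}}.
\end{equation}

\emph{Step 1: failure for $r\ge r^\circ+\varepsilon$.} Let $\bar b_j$ be the mean of $b$ at depth $j$. A leaf with $b=1$ has at least three unerased points, so $\bar b_{r-1}\le(nq^{2^{r-1}})^3$. The value of $b$ at the child in direction $x$ is independent of the coordinate $x$. Hence $\E B(u)\le nq^{2^j}\bar b_{j+1}$ at depth $j$, and $\bar b_j\le C_0nq^{2^j}\bar b_{j+1}$.

Let $j_0=\lfloor\log_2(m/\log_2m)\rfloor$. For $j<j_0$ we have $\E M(u)=n^{1-o(1)}$, and $M(u)\ge\E M(u)/2$ except with probability at most $e^{-\sqrt n}$. For these $j$, \eqref{eq:b} gives $\bar b_j\le n^{1/2+o(1)}q^{2^j}\bar b_{j+1}+e^{-\sqrt n}$. Altogether,
\[
\bar b_0\le n^{r-(1/2-o(1))\log_2m}\,q^{2^{r+1}}+o(1).
\]
With $y=2^{r-r^\circ}\ge2^\varepsilon$, the binary logarithm of the first term is $\frac12(1-y+o(1))m\log_2m+m\log_2y$, which tends to $-\infty$. So an erased coordinate is decoded correctly with probability $1/2+o(1)$. The expected fraction of coordinates that are erased and decoded correctly thus tends to $(1-q)/2$. The erased fraction tends to $1-q$ in probability, so the block is correct with probability at most $1/2+o(1)$.

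\emph{Step 2: success for $r\le r^\circ-\varepsilon$.} Put $1-\gamma=2^{-\varepsilon/2}$. For large $m$,
\begin{equation}\label{eq:q}
q^{-2^i}\le n^{(1-\gamma)i/2}\qquad(1\le i\le r+1).
\end{equation}
Indeed, for $i\ge(1-\gamma)\log_2m$ this follows from the bound on $r$, and for smaller $i$ we have $2^i=o(m)$. Let $h=\lceil6/\gamma\rceil$. By Theorem~\ref{thm:ach} we may assume that $r\ge h+2$. In Step~3 we show that each node $u_0$ at depth $h$ satisfies
\begin{equation}\label{eq:strong}
\PP\big(b(u_0)<n^{-(h-1)/2}\big)=O(n^{-2}).
\end{equation}

Call a node at depth $h$ \emph{strong} if $b\ge n^{-(h-1)/2}$. Call a node at depth $j<h$ strong if it has at least $2^{m-j}q^{2^j}/2$ strong voters. Apply the Chernoff bound to the number of voters, and Markov's inequality to the number of children that are not strong. Since $h$ is constant, \eqref{eq:strong} implies that the root is strong with probability $1-O(n^{-2})$.

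By \eqref{eq:b} and downward induction, a strong node at depth $1\le j\le h$ has $b=\Omega(n^{-(j-1)/2})$. A strong root therefore has $B=\Omega(n)$, and by Hoeffding's inequality its vote fails with probability $e^{-\Omega(n)}$. A union bound over the $n$ coordinates gives $\Perr=O(1/n)$.

\emph{Step 3: proof of \eqref{eq:strong}.} We bound $1/b(u_0)$ by the energy of a flow, in the manner of \cite{lyons}. The node $u_0$ has $N=2^{m-h}$ coordinates. Its nonzero coordinates are unerased independently with probability $q^{2^h}$. Put $e=r-h+1$, and call an $e$-dimensional subspace \emph{good} if all its nonzero points are unerased. Let $X$ be the number of good subspaces, and let $X_i$ be the number of ordered pairs of good subspaces whose intersection has dimension $i$.

Two independent uniform $e$-dimensional subspaces share a subspace of dimension $i$ with probability at most $2^{ei}(2^e/N)^i$. Since $4^e=n^{o(1)}$, for $1\le i\le e$ we have
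\begin{equation}\label{eq:pairs}
\frac{\E X_i}{(\E X)^2}\le n^{-(1-o(1))i}\,q^{-2^{i+h}} .
\end{equation}
The right side is at most $n^{-1+o(1)}$ for $i\le h$. For $i>h$ it is at most $n^{-\gamma+o(1)}$, by \eqref{eq:q}. Janson's inequality \cite{janson} states that a count $X$ of prescribed sets contained in a random set with independent elements satisfies $\PP(X\le\E X/2)\le\exp(-(\E X)^2/(8\Delta))$. Here $\Delta$ is the expected number of ordered intersecting pairs of contained sets, including equal pairs. In our case $\Delta=\sum_{i\ge1}\E X_i$, so $X>\E X/2$ except with probability $\exp(-n^{\Omega(1)})$.

On this event, choose a good subspace $E$ uniformly, and then a uniform flag $V_1\subset\dots\subset V_{e-2}\subset E$ with $\dim V_j=j$. The flag is a path from $u_0$ to a leaf, and each of its steps goes to a voter. The leaf has $b=1$, because the three nonzero points of $E/V_{e-2}$ are unerased. Let $f(u)$ be the probability that the path visits $u$. For a non-leaf $u$ with $f(u)>0$, \eqref{eq:b} and Cauchy--Schwarz give
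\[
\frac{f(u)^2}{b(u)}\le\frac{f(u)^2}{c_0}+\frac{\sqrt n}{c_0}\sum_{u'}\frac{f(u')^2}{b(u')},
\]
where $u'$ ranges over the children of $u$ with $f(u')>0$.

The sum of $f(u)^2$ over the nodes $j$ levels below $u_0$ is the probability that two independent paths meet at that level. It is therefore at most $\sum_{i\ge j}X_i/X^2$. Iterating the last display, we obtain
\[
\frac1{b(u_0)}\le\frac1{c_0}+4\sum_{i=1}^e i\,c_0^{-i-1}n^{i/2}\frac{X_i}{(\E X)^2}.
\]
By \eqref{eq:q} and \eqref{eq:pairs}, the expectation of the right side is at most
\[
\frac1{c_0}+n^{(1-\gamma)h/2}\sum_{i\ge1}n^{-(\gamma/2-o(1))i}\le n^{(1-\gamma)h/2}
\]
for large $m$. By Markov's inequality, that side exceeds $n^{(h-1)/2}$ with probability at most $n^{(1-\gamma h)/2}\le n^{-5/2}$. This proves \eqref{eq:strong} and the theorem.
\end{proof}

\end{document}
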